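# On the strength of the existence lemmas for exchangeable equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein, Parrilo, and Ozdaglar attempted to derive Nash's Theorem from the Minimax Theorem through a hierarchy of exchangeable equilibria. Their key lemma, that every deviation has a good reply, is proved at order one, but their reduction of higher orders to order one contains an error. We determine the strength of both cases as NP search problems. The input is a symmetric two-player game and a deterministic deviation rule of order $m$, both given by circuits. The output is a list of $m+1$ pure strategies on which, taken in random order, the rule does not gain.

For $m=1$ this problem is equivalent to the Frege consistency problem, so it is hard for PLS, PPA, and PPP. For each fixed $m\ge2$ it is complete for a class defined by Brouwer's theorem for exponentially large circuits, and it is hard for the extended Frege consistency problem. Thus order two has no polynomial-time many-one reduction to order one unless extended Frege consistency reduces to Frege consistency.

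## 1 Introduction

Hart and Schmeidler [11] proved that correlated equilibria exist using only linear duality. Stein, Parrilo, and Ozdaglar [16] proposed to push this method all the way to Nash's Theorem. They introduced *order $m$ exchangeable equilibria*, in which each player sees $m$ conditionally i.i.d. recommendations, and showed that in symmetric games these approach mixtures of Nash equilibria as $m$ grows. By the Minimax Theorem, existence at order $m$ comes down to a lemma saying that every deviation has a *good reply*: a mixed strategy at which the deviation is unprofitable.

At order one this is Lemma 3.8 of [16], and a stationary distribution of the deviation will do. Higher orders are the subject of Lemma 4.6 of [16], which was to follow by applying the order one lemma to a power of the game. Hart and Shmaya found an error in this step. The erratum to [16] gives an example, due to Hart, showing that order two replies cannot always be both independent of the utilities and rational in the deviation. This rules out one particular construction. It leaves open whether some other auxiliary game reduces order two to order one, and more generally how strong a principle the missing lemma is.

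The lemma is true, since a symmetric Nash equilibrium is a good reply to everything. A standard way to compare true existence statements is to compare their search problems on exponentially large inputs described by circuits. A good reply may then be too large to write down. However, its support always contains $m+1$ pure strategies on which the deviation, averaged over all orderings, is unprofitable. We call such a tuple a *witness*, and write $\mathrm{GR}_m$ for the problem of finding one in a symmetric two-player game with a deterministic deviation rule.

For instance, $\mathrm{GR}_2$ reads as follows. Given circuits for $f:C\times C\to C$ and $u:C\times C\to\mathbb Z$, where $C=\{0,1\}^n$, find $a,b,c\in C$ such that
$$u(f(a,b),c)-u(a,c)$$
has nonpositive sum over the six orderings of $a,b,c$.

We classify these problems exactly, using three classes of total search problems:
$$\mathrm{PLS}\cup\mathrm{PPA}\cup\mathrm{PPP}\ \subseteq\ \overset{\text{Frege}}{\mathcal F}\ \subseteq\ \overset{\text{extended Frege}}{\mathcal E}\ \subseteq\ \overset{\text{Brouwer}}{\mathcal B}.$$
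Problems in $\mathcal F$ are total because a function can be iterated exponentially many times. Those in $\mathcal E$ are total because an exponentially large Boolean circuit can be evaluated. Those in $\mathcal B$ are total because an exponentially large real-valued circuit with feedback has an approximate fixed point.

We prove that $\mathrm{GR}_1$ is complete for $\mathcal F$ (Theorem 3.3) and that $\mathrm{GR}_m$ is complete for $\mathcal B$ for every fixed $m\geq2$ (Theorem 4.5). By this measure, the three-point consequence of the missing lemma already has the full strength of the fixed point theorem it was meant to replace. Order two reduces to order one if and only if all three classes coincide (Corollary 4.6). If the game is given by its payoff matrix, a witness can be found by enumeration. Our results therefore concern the reasoning needed to establish the lemmas, and not the cost of solving an explicitly given game.

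The classes $\mathcal F$ and $\mathcal E$ come from bounded arithmetic. Their complete problems include local improvement principles [3, 12], the problem of locating an error in an exponentially long Frege or extended Frege proof of a contradiction [4], and a related problem on circuit evaluation [13]. Frege proofs reason with formulas and extended Frege proofs with circuits, and whether the two are equally strong is a basic open question. Goldberg and Papadimitriou [10] use a stronger proof system in the same way.

Thapen [17] gave the description of $\mathcal F$ by inspectors that we adopt, and $\mathcal B$ is an instance of his construction. He expects natural combinatorial search problems to lie in $\mathcal F$, naming local improvement problems as the exception. Unless $\mathcal F=\mathcal B$, the problem $\mathrm{GR}_2$ is another exception. The closest game-theoretic lower bounds we know are PPAD-hardness results for different problems: expected variational inequalities with quadratic deviations [19], and correlated equilibria of multilinear games on polytopes [1].

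Our lower bounds view a pure strategy as a pair of machines, a memory and a controller, which the deviation rule advances by one step. The controller bets against states of the opponent's memory, and the utility records its winnings. At order one the memory can only run a single computation. At order two memories interact, so a population of them can hold a fixed point. The difficulty is that the controller must profit on every triple of strategies that does not reveal a solution. No law of large numbers applies to a triple, and even the nonnegativity of variance is unavailable.

Section 2 defines the problems and the classes. Section 3 treats order one and Section 4 treats higher orders. Section 5 lists some open questions.

## 2 Background

We first state the search problems and then define the three classes. The last part of this section proves two facts about $\mathcal B$. All reductions are polynomial-time many-one reductions between NP search problems.

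### 2.1 Good replies and witnesses

A **symmetric bimatrix game** consists of a finite strategy set $C$ and a function $u:C\times C\to\mathbb R$, where $u(a,b)$ is the utility of playing $a$ against $b$.

**Definition 2.1.** A **deviation rule of order $m$** is a map $f:C^m\to C$. Its **gain** on $\mathbf a=(a_0,\dots,a_m)\in C^{m+1}$ and its **symmetrized gain** are
$$g(\mathbf a):=u(f(a_1,\dots,a_m),a_0)-u(a_1,a_0),\qquad \bar g(\mathbf a):=\sum_{\pi}g(\pi\mathbf a),$$
where $\pi$ ranges over all permutations of the $m+1$ coordinates. A mixed strategy $x$ is a **good reply** to $f$ if $g$ has nonpositive expectation when $a_0,\dots,a_m$ are i.i.d. with law $x$. A **witness** is a tuple $\mathbf a$, with repetitions allowed, such that $\bar g(\mathbf a)\le0$.

This is the notion of good reply used in [16]. In the zero-sum game $(\Xi^m\Gamma)^0$ of that paper, let the minimizer choose $r\in C^m$ uniformly and propose that player one replace $r$ by $(f(r),r_2,\dots,r_m)$. The maximizer's payoff from i.i.d. play according to $x$ is then $-|C|^{-m}$ times the expected gain. So Lemmas 3.8 and 4.6 of [16] assert in particular that rules of order $1$ and of order $m$, respectively, have good replies.

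An i.i.d. distribution is invariant under permutations, so the support of a good reply contains the entries of a witness. A symmetric Nash equilibrium [15] is a good reply to every rule, so witnesses always exist.

**Definition 2.2.** An instance of $\mathrm{GR}_m$ consists of Boolean circuits computing $f:C^m\to C$ and $u:C\times C\to\mathbb Z$, where $C=\{0,1\}^n$ and utilities are written in binary. A solution is a witness.

In reductions we may let $C$ be any polynomial-time recognizable set of $n$-bit strings with a known element, by treating all other strings as copies of that element.

**Example 2.3.** The first two orders already behave differently in infinite games with utilities in $[0,1]$. If $f$ has order one, the empirical distribution of $a,f(a),\dots,f^{J-1}(a)$ has expected gain at most $1/J$, because the sum telescopes. At order two, take Wald's game of naming the larger integer, with $u(a,b)=1$ if $a>b$ and $0$ otherwise, and let $f(a,b)=\max(a,b)+1$. For every mixed strategy, the deviation wins with probability at least $2/3$ and obedience with probability at most $1/2$.

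### 2.2 Inspectors

Write $x\ominus y:=\max(x-y,0)$ and $x\oplus y:=\min(x+y,1)$. We attach to each instance $w$ of a search problem a system of $N$ **cells**, each with one equation. The number $N$ is written in binary. It and the other parameters are computable in polynomial time from $w$, and the equation of cell $t$ is computable in polynomial time from $w$ and $t$. A **table** is an arbitrary assignment of values to the cells. There are three kinds of system.

- In an **iteration** the cells $0,\dots,N-1$ take values in $\{0,1\}^\nu$. The equations are $z_0=\mathbf 0$ and $z_t=S(z_{t-1})$, for a given Boolean circuit $S$.
- In an **acyclic circuit** the cells $1,\dots,N$ take values in $\{0,1\}$. Each equation is $z_t=c$ with $c\in\{0,1\}$, or $z_t=z_l\ominus z_r$ with $l,r<t$. These gates form a complete Boolean basis.
- In a **cyclic circuit** the cells $1,\dots,N$ take dyadic rational values in $[0,1]$. Each equation is $x_t=c$ with $c\in[0,1]$ dyadic, or $x_t=x_l\ominus x_r$ with $l,r$ arbitrary. A **tolerance** $\epsilon\le 1/2$, which is a power of $1/2$, is also given. An equation counts as violated only if its two sides differ by more than $\epsilon$.

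**Definition 2.4** (after Thapen [17])**.** An **inspector** for an NP search problem is a deterministic algorithm which, given $w$ and query access to any table, outputs either a solution of $w$ or a violated equation. Its running time is polynomial in $|w|$ and the length of the longest value it reads. The classes $\mathcal F$, $\mathcal E$, and $\mathcal B$ consist of the problems having an inspector over iterations, acyclic circuits, and cyclic circuits, respectively.

Every system has a table without violations. For cyclic circuits this follows from Brouwer's theorem and rounding. Hence all these problems are total, and the classes are clearly closed under reductions.

We assume that an inspector never repeats a query and reads every cell in an equation before reporting it. Any sequence of answers then extends to a table. So every complete run ends with a solution, or with a violation visible in the answers.

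Let FCON and EFCON denote the problems of finding an error in a Frege, respectively extended Frege, proof of a contradiction described by a circuit [4]. Let $U^1_2$ and $V^1_2$ be Buss's theories for polynomial space and exponential time [5].

**Theorem 2.5** ([3, 4, 12, 17])**.** *A problem is in $\mathcal F$ if and only if it reduces to FCON, and if and only if it reduces to a problem provably total in $U^1_2$. The same holds for $\mathcal E$, EFCON, and $V^1_2$. The class $\mathcal F$ contains PLS, PPA, and PPP.*

Here is how this formulation follows from the sources. Completeness of FCON and EFCON for the two theories is the main result of [4]. Suppose $U^1_2$ (respectively $V^1_2$) proves a problem total. The witnessing theorems of [3] give a polynomial-space (respectively exponential-time) machine such that $S^1_2$ proves that any complete computation of the machine outputs a solution. Buss's witnessing theorem [5], relativized to the alleged computation, turns that proof into an inspector. Conversely, the theories prove that the relevant tables exist, and hence that every inspector has a run exhibiting no violation. The final containments are in Section 5 of [17]. We use Theorem 2.5 only in Corollary 4.6.

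### 2.3 Cyclic circuits

Cyclic circuits are exponentially large versions of the generalized circuits of [7, 8]. As in that setting, the exact choice of gates matters little. The treatment of products below is Yarotsky's [18].

**Lemma 2.6.** *The class $\mathcal B$ is unchanged if right-hand sides may be formulas of bounded size, built from cells and dyadic constants in $[0,1]$ using $\ominus$, $\oplus$, $\min$, $\max$, averages of two terms, and products.*

*Proof.* We have $x\oplus y=1\ominus((1\ominus x)\ominus y)$, $\min(x,y)=x\ominus(x\ominus y)$, and $\max(x,y)=y\oplus(x\ominus y)$. A new cell satisfying $y=x\ominus y$ to tolerance $\epsilon'$ is within $\epsilon'$ of $x/2$, which gives averages. With $\tau(x):=2\min(x,1-x)$ we have
$$x(1-x)=\sum_{i\ge1}4^{-i}\tau^{i}(x),\qquad xy=\Big(\frac{x+y}2\Big)^2-\Big(\frac{|x-y|}2\Big)^2,$$
where $\tau^i$ is the $i$th iterate. Truncating the series after $j$ terms, we can replace each formula by a gadget with $O(j^2)$ cells and $O(j)$ layers.

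If no equation of the gadget is violated at tolerance $\epsilon'$, its output has error $O(4^{-j})+2^{O(j)}\epsilon'$. This is at most $\epsilon$ for suitable $j=O(\log(1/\epsilon))$ and $\epsilon'=\epsilon^{O(1)}$. So when the original inspector reports a violation, scanning one gadget finds a violation in the new circuit. ∎

We use binary search in the following sense. If a polynomial-time predicate of $j$ holds at one index and fails at a later one, we can find $j$ between them such that it holds at $j$ and fails at $j+1$.

**Proposition 2.7.** $\mathcal F\subseteq\mathcal E\subseteq\mathcal B$.

*Proof.* For the first inclusion, unroll the iteration into $N$ copies of $S$. An incorrect step contains an incorrect gate, which can be found by scanning one copy.

For the second, keep the constant cells and replace $z_t=z_l\ominus z_r$ by $x_t=v\oplus v$, where $v=(x_l\ominus x_r)\ominus\frac14$. If $x_l$ and $x_r$ are within $1/8$ of bits, the right-hand side is exactly the correct bit. Put $d_t:=\min(x_t,1-x_t)$ and add cells $e_t=\max(e_{t-1},d_t)$, where $e_0$ stands for $0$. Choose $\epsilon<1/(24N)$.

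Run the Boolean inspector on the rounded values of the $x_t$. If every cell it reads has $d_t\le1/8$, any violation it reports is also a violation of the new circuit. It remains to find a violation when given a cell $s$ with $d_s>1/8$.

Suppose first that we know some $t\ge s$ with $e_t\le2N\epsilon$. The predicate $e_j>\frac18-(j-s+1)\epsilon$ holds at $s$ unless the equation of $e_s$ is violated, and it fails at $t$. Binary search gives $e_{j+1}<e_j-\epsilon$, a violation.

We may therefore assume $e_N>2N\epsilon$. Binary search gives $j$ with $e_{j-1}\le2(j-1)\epsilon$ and $e_j>2j\epsilon$. Unless the equation of $e_j$ is violated, $d_j>\epsilon$. Then either the equation of $x_j$ is violated or it has an input $s'<j$ with $d_{s'}>1/8$. In the latter case the previous paragraph applies to $s'$ and $t=j-1$. ∎

## 3 Order one

We begin with the lower bound, whose proof is a model for Section 4. The memory runs an iteration in a loop. The controller simulates an inspector and answers each query by running the same iteration itself. It bets against every memory state that disagrees with its answers. These bets cost nothing, and they pay off if the answers are inconsistent.

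**Lemma 3.1.** *Every problem in $\mathcal F$ reduces to $\mathrm{GR}_1$.*

*Proof.* Fix an instance, its iteration, and an inspector making at most $q$ queries.

*The memory.* Let $\Omega:=\{0,\dots,N-1\}\times\{0,1\}^\nu$. Define $\Psi(t,z):=(t+1,S(z))$ for $t<N-1$ and $\Psi(N-1,z):=(0,\mathbf 0)$. For functions $P,Q$ on $\Omega$, write $P\preceq Q$ if
$$Q-P+\varphi\circ\Psi-\varphi\ge0$$
pointwise for some function $\varphi$, the **certificate**. This relation is transitive and respects sums and nonnegative multiples, with certificates combining linearly.

Let $1_t$ be the indicator of the states with first coordinate $t$, and let $e_{t,z}$ be the indicator of $\{(t,z'):z'\ne z\}$. Then
$$e_{0,\mathbf 0}\preceq0,\qquad e_{t,S(z)}\preceq e_{t-1,z}\quad(t\geq1),\qquad \tfrac1N\preceq 1_t.\tag{1}$$
Indeed, $P\preceq P\circ\Psi$ always holds, with certificate $-P$. The first two relations follow because $e_{0,\mathbf 0}\circ\Psi=0$ and $e_{t,S(z)}\circ\Psi\le e_{t-1,z}$. The third has certificate $\varphi(t',z)=((t'-t-1)\bmod N)/N$.

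*The controller.* A controller state is a triple $\sigma=(\rho,t,z)$, where $\rho$ is the list of query–answer pairs in a partial run of the inspector and $(t,z)\in\Omega$.

- If the next query after $\rho$ is $t^*$, we require $t\le t^*$. The successor $T\sigma$ is $(\rho,t+1,S(z))$ if $t<t^*$. If $t=t^*$, it is $(\rho',0,\mathbf 0)$, where $\rho'$ is $\rho$ followed by $(t,z)$.
- If $\rho$ is a complete run, we require $(t,z)=(0,\mathbf 0)$ and put $T\sigma:=(\emptyset,0,\mathbf 0)$. We call $\sigma$ **successful** if this run outputs a solution.

With $\Lambda:=N(Nq+1)$, define functions on $\Omega$ by
$$Z_\rho:=\sum_{(t',z')\in\rho}e_{t',z'},\qquad U_\sigma:=N|\rho|+t-\Lambda(Z_\rho+e_{t,z}).$$
We claim that $U_{T\sigma}-U_\sigma\succeq1$ unless $\sigma$ is successful.

If $\rho$ is incomplete, the term $N|\rho|+t$ increases by at least $1$, and the claim follows from the first two relations in (1). Otherwise $\rho$ exhibits a violation. If it contains $(t-1,z)$ and $(t,z')$ with $z'\ne S(z)$, then
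$$Z_\rho\succeq e_{t,S(z)}+e_{t,z'}\ge1_t\succeq 1/N.$$
If it contains $(0,z')$ with $z'\neq\mathbf 0$, then likewise $Z_\rho\succeq e_{0,\mathbf 0}+e_{0,z'}\succeq1/N$. In both cases $U_{T\sigma}-U_\sigma=\Lambda Z_\rho-N|\rho|\succeq1$.

Let $\varphi_\sigma$ be the certificate just obtained, or $0$ if $\sigma$ is successful. It is integer-valued and can be evaluated in polynomial time. The function
$$W_\sigma:=U_{T\sigma}-U_\sigma+\varphi_\sigma\circ\Psi-\varphi_\sigma$$
is at least $1$ everywhere unless $\sigma$ is successful.

*The game.* A strategy is a pair $(\sigma,b)$ consisting of a controller state and a memory state. Put
$$f(\sigma,b):=(T\sigma,\Psi b),\qquad u\big((\sigma,b),(\sigma',b')\big):=U_\sigma(b')+\varphi_{\sigma'}(b).$$
The symmetrized gain on this pair of strategies is $W_\sigma(b')+W_{\sigma'}(b)$. So every witness contains a successful state, from which we read off a solution. ∎

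The upper bound is a local version of the telescoping sum in Example 2.3.

**Lemma 3.2.** $\mathrm{GR}_1\in\mathcal F$.

*Proof.* Let $L$ be a power of two bounding $|u|$, obtained from the output length of its circuit. Put $J:=2L+1$ and $I:=2LJ+1$. Consider the iteration on states $(j,\alpha,\beta,s)$, with $\alpha,\beta\in C$, which starts at the all-zero state and maps
$$(j,\alpha,\beta,s)\mapsto\begin{cases}(j+1,\ \alpha,\ f(\beta),\ s+u(\alpha,\beta))&\text{if }j<J,\\(0,\ f(\alpha),\ \mathbf 0,\ 0)&\text{if }j=J.\end{cases}$$
Index its cells lexicographically by pairs $(i,j)$ with $0\le i\le I$ and $0\le j\le J$.

In a correct table, cell $(i,j)$ has counter $j$ and satisfies $|s|\le jL$. This property is preserved by correct steps, so if the inspector ever reads a cell without it, binary search finds a violation. Assume this does not happen, and write $\alpha_{ij},\beta_{ij},s_{ij}$ for the entries of cell $(i,j)$.

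The predicate $s_{iJ}\ge s_{0J}+i$ holds at $i=0$ and fails at $i=I$. Binary search therefore finds $i$ with $s_{i+1,J}\le s_{iJ}$. If $\alpha_{i0}\ne\alpha_{iJ}$, another binary search finds a violation. So assume $\alpha_{i0}=\alpha_{iJ}$ and that the equations of cells $(i,0)$ and $(i+1,0)$ hold. Consider the following predicate of $j$:
$$\alpha_{i+1,j}=f(\alpha_{ij}),\qquad\beta_{i+1,j}=\beta_{ij},\qquad s_{i+1,j}-s_{ij}+u(\beta_{ij},\alpha_{ij})-u(\mathbf 0,\alpha_{ij})\ge j.$$
It holds at $j=0$. It fails at $j=J$, where the left side of the inequality is at most $2L$. Find $j$ such that it holds at $j$ and fails at $j+1$.

If the equations of cells $(i,j+1)$ and $(i+1,j+1)$ hold, the two equalities persist, and the left side of the inequality changes by exactly $\bar g(\alpha_{ij},\beta_{ij})$. This integer is then less than $1$, so we have a witness. ∎

**Theorem 3.3.** *The problem $\mathrm{GR}_1$ is complete for $\mathcal F$.*

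*Proof.* Combine Lemmas 3.1 and 3.2. ∎

## 4 Higher orders

In Sections 4.1–4.3 we reduce an arbitrary problem in $\mathcal B$ to $\mathrm{GR}_2$. Section 4.4 proves the matching upper bound.

Fix an instance, its cyclic circuit with tolerance $\epsilon$, and an inspector. Choose a power of $1/2$, denoted $h$ and of polynomial length, such that $h\le\epsilon/32$ and all constants in the circuit are multiples of $h$. Let $q$ bound the number of queries when all answers are multiples of $h$.

Enlarge the circuit by a constant cell for each multiple $c$ of $h$ in $[0,1]$. For each such $c$ and each original cell $t$, also add a **comparison cell** $\langle t,c\rangle$ computing $x_t\ominus c$. Let $N$ now denote the total number of cells, and set
$$d:=q\log_2\frac1h+1,\qquad\Lambda:=\frac{8(d+1)}\epsilon,\qquad K:=3\Lambda^2,$$
$$\mu:=\frac1{N(2K+1)},\qquad\ell:=\frac2{\mu h},\qquad M:=\frac{\ell}{\mu}.$$
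The number $d$ is polynomially bounded, and the others have polynomial length.

### 4.1 The memory

We compute a truncated difference using two populations which annihilate each other quickly, so that essentially only one survives. This device is familiar from chemical reaction networks; see for example [6].

A memory state is a pair $(i,\beta)\in\Omega:=\mathbb Z_M\times\{0,1\}$, and we call $i$ its **position**. Partition the positions into intervals, three for each cell $t$: an interval $I_t$ of length $\ell$ and intervals $I_t^+,I_t^-$ of length $K\ell$. We say a state lies in an interval if its position does.

A state $b=(i,\beta)$ **displays** the bit $v(b):=\beta$, with one exception. If $t$ is a constant cell with constant $c$, a state in $I_t$ displays $1$ exactly when its position is among the first $c\ell$ of $I_t$. For an interval $I$, let $\iota_I:\Omega\to\mathbb Q$ be $M/|I|$ times the indicator of lying in $I$. Define nonnegative functions on $\Omega$ by
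$$X_t(b):=\iota_{I_t}(b)v(b),\qquad X_t^\pm(b):=\iota_{I_t^\pm}(b)v(b).$$

When $b=(i,\beta)$ meets $b'$, it becomes $\Psi(b,b'):=(i+1,\beta^*)$. Here $\beta^*=\beta$ except in the following mutually exclusive cases, in which $t$ is a cell with equation $x_t=x_l\ominus x_r$.

| $b$ lies in | $b'$ lies in | $\beta^*$ |
|---|---|---|
| $I_t$ | $I_t^+$ | $v(b')$ |
| $I_t^+$ | $I_l$ | $v(b')$ |
| $I_t^-$ | $I_r$ | $v(b')$ |
| $I_t^\pm$ | $I_t^\mp$ | $\beta(1-v(b'))$ |

We need an order two version of the relation $\preceq$. The **symmetrization** of a function $P$ on $\Omega^2$ is $\frac12(P(b,b')+P(b',b))$. For functions $\varphi,\psi$ on $\Omega$, let $\varphi\cdot\psi$ be the symmetrization of $\varphi(b)\psi(b')$, and identify $\varphi$ with $\varphi\cdot1$. Let $D\varphi$ be the symmetrization of $\varphi(\Psi(b,b'))-\varphi(b)$.

A **step function** on $\Omega$ is specified by listing, for each value of the bit, intervals of positions and a rational value on each. It is **balanced** if it depends only on the position and sums to zero over $\mathbb Z_M$.

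**Definition 4.1.** For symmetric functions $P,Q$ on $\Omega^2$, write $P\preceq Q$ if
$$Q-P+D\varphi+\sum_j\psi_j\cdot\chi_j\ge0$$
pointwise, for some step functions $\varphi,\psi_j$ and balanced step functions $\chi_j$. These functions form the **certificate**. Write $P\equiv Q$ if $P\preceq Q\preceq P$, and $|P|\preceq Q$ if both $P\preceq Q$ and $-P\preceq Q$.

Again the relation is transitive and respects sums and nonnegative multiples. For every step function $\psi$ we have $D\psi\equiv0$. We also have $\iota_I\cdot\psi\equiv\psi$, because $\iota_I-1$ is balanced. In particular $0\preceq X_t\preceq1$. For a constant cell with constant $c$, the function $X_t-c$ is balanced, so $X_t\equiv c$.

We never multiply a relation by a nonconstant function. Each relation below is a linear combination of a bounded number of these basic facts and pointwise inequalities, so its certificate can be written down in polynomial time.

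**Lemma 4.2.** *If cell $t$ has equation $x_t=x_l\ominus x_r$, then*
$$|X_t-X_t^+|\preceq h,\qquad|X_t^+-X_t^--X_l+X_r|\preceq2h,\qquad K\,X_t^+\cdot X_t^-\preceq2.$$

*Proof.* Let $I$ be one of the three intervals of $t$, and let $X$ be the corresponding function. For $b=(i,\beta)$ we have
$$X(\Psi(b,b'))-X(b)=\iota_I(b)(\beta^*-\beta)+\frac M{|I|}\big(\mathbf 1[i+1\in I]-\mathbf 1[i\in I]\big)\beta^*.$$
The last term is bounded in absolute value by $M/|I|$ times the indicator of two positions. That bound is $\equiv2/|I|$, which is at most $\mu h$. Since $DX\equiv0$, the symmetrization $P_I$ of $\iota_I(b)(\beta^*-\beta)$ satisfies $|P_I|\preceq\mu h$.

For $I=I_t^+$ the table gives
$$\iota_I(b)(\beta^*-\beta)=\mu\big(\iota_I(b)X_l(b')-X_t^+(b)\iota_{I_l}(b')\big)-K\mu X_t^+(b)X_t^-(b').$$
Together with the same computation for $I_t^-$, this yields
$$|X_l-X_t^+-KX_t^+\cdot X_t^-|\preceq h,\qquad|X_r-X_t^--KX_t^+\cdot X_t^-|\preceq h.$$
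Subtracting gives the second claim. The third follows from $KX_t^+\cdot X_t^-\preceq X_l+h\preceq2$. For $I=I_t$ the table gives $P_I\equiv K\mu(X_t^+-X_t)$, which proves the first claim. ∎

### 4.2 The controller

Since the product of $X_t^+$ and $X_t^-$ is small, the controller will be able to bet against one of the two at little cost, though it cannot choose which. We call this **testing** cell $t$, and say that the outcome is to **hold** $X_t^+$ or to hold $X_t^-$.

The controller's states are the nodes of a binary decision tree of tests which simulates the inspector. To answer a query for cell $t$, start with the interval $[0,1]$ and test $\langle t,c\rangle$, where $c$ is the midpoint. Keep the lower half if the outcome is to hold $X^+_{\langle t,c\rangle}$, and the upper half otherwise. Repeat until the interval has length $h$, and answer with its left endpoint $c_t$.

If the inspector finally reports a violated subtraction cell, test that cell as well and stop. In all other cases stop when the inspector does. The tree has depth at most $d$. A leaf is **successful** if the inspector has output a solution.

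For a node $\sigma$, let $Z_\sigma$ be the sum of the functions held along the path to $\sigma$, and put
$$U_\sigma:=\operatorname{depth}(\sigma)-\Lambda Z_\sigma.$$
On observing a memory state $b$, the controller moves from $\sigma$ to $T(\sigma,b)$. From a leaf it returns to the root. At a node testing $t$, let $J_t$ be the first $3\Lambda\ell$ positions of $I_t^-$. Then the controller moves

- to the child holding $X_t^-$, if $b$ lies in $I_t^+$ and displays $1$;
- to the child holding $X_t^+$, if $b$ lies in $J_t$;

and otherwise stays at $\sigma$. The second move acts as a timeout. Let $\Delta_\sigma$ be the symmetrization of $U_{T(\sigma,b)}(b')-U_\sigma(b')$.

**Lemma 4.3.** *If $\sigma$ is not a successful leaf, then $\Delta_\sigma\succeq1/M$, with a certificate computable from $\sigma$ in polynomial time.*

*Proof.* Suppose $\sigma$ tests $t$. Using $K=3\Lambda^2$ and then Lemma 4.2,
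$$\begin{aligned}\Delta_\sigma&=K\mu\,X_t^+\cdot(1-\Lambda X_t^-)+3\Lambda\mu\,\iota_{J_t}\cdot(1-\Lambda X_t^+)\\&\equiv3\Lambda\mu-\Lambda\mu K\,X_t^+\cdot X_t^-\ \succeq\ \Lambda\mu\ \ge\ 1/M.\end{aligned}$$

Now let $\sigma$ be a leaf at which the answers violate the equation of cell $t$. Write $Z:=Z_\sigma$ and $\delta:=Z+3h$. By Lemma 4.2, holding $X^+_{\langle s,c\rangle}$ implies $X_s-c\preceq Z+2h$, and holding $X^-_{\langle s,c\rangle}$ implies $c-X_s\preceq Z+2h$. Also $0\preceq X_s\preceq1$. Applying these facts to the endpoints of the final interval gives
$$|X_s-c_s|\preceq\delta\qquad\text{for every queried cell }s.$$
If $t$ is a constant cell, this gives $\epsilon\preceq\delta$. If $t$ has equation $x_t=x_l\ominus x_r$, Lemma 4.2 gives
$$|c_t-X_t^+|\preceq\delta+h,\qquad|c_t-c_l+c_r-X_t^-|\preceq3\delta+3h.\tag2$$
There are two ways to violate this equation.

- If $c_t<(c_l\ominus c_r)-\epsilon$, then $c_l-c_r-c_t>\epsilon$. Since $X_t^-\geq0$, the second relation in (2) gives $\epsilon\preceq3\delta+3h$.
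- If $c_t>(c_l\ominus c_r)+\epsilon$, then both $c_t$ and $c_t-c_l+c_r$ exceed $\epsilon$. One of $X_t^+,X_t^-$ is held, and so is at most $Z$. The corresponding relation in (2) gives $\epsilon\preceq Z+3\delta+3h$.

In every case $\epsilon\preceq4Z+12h$, so $Z\succeq\epsilon/8$. Therefore $\Delta_\sigma=\Lambda Z-\operatorname{depth}(\sigma)\succeq1$. ∎

### 4.3 The game

It remains to build the certificates into the utilities. The terms $D\varphi$ are handled as in Section 3. For the balanced terms, the controller remembers its last observation.

**Lemma 4.4.** *Every problem in $\mathcal B$ reduces to $\mathrm{GR}_2$.*

*Proof.* For each node $\sigma$, take the certificate from Lemma 4.3, or the zero certificate if $\sigma$ is a successful leaf. Write it as $\varphi_\sigma$ and $H_\sigma(b,b'):=\sum_j\psi_j(b)\chi_j(b')$. Put
$$W_\sigma(b,b'):=U_{T(\sigma,b)}(b')-U_\sigma(b')+\varphi_\sigma(\Psi(b,b'))-\varphi_\sigma(b)+H_\sigma(b,b').$$
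Then $W_\sigma(b,b')+W_\sigma(b',b)\ge2/M$ unless $\sigma$ is a successful leaf.

For fixed $o\in\Omega$, the function $H_\sigma(o,\cdot)$ is balanced. If $b$ has position $i\in\{0,\dots,M-1\}$, let $G_\sigma(o,b)$ be the sum of this function over the positions $0,\dots,i-1$. Partial sums of step functions are computable in polynomial time. Moreover,
$$G_\sigma(o,\Psi(b,b'))-G_\sigma(o,b)=H_\sigma(o,b),$$
and balance ensures that this also holds for $i=M-1$.

A strategy is a triple $s=(\sigma,o,b)$, consisting of the controller's previous node, its last observation $o\in\Omega$, and a memory state $b$. Its **current node** is $\hat s:=T(\sigma,o)$. For $s'=(\sigma',o',b')$ define
$$f(s,s'):=(\hat s,\ b',\ \Psi(b,b')),$$
$$u(s,s'):=U_{\hat s}(b')+H_\sigma(o,b')+\varphi_{\hat s'}(b)+G_{\sigma'}(o',b).$$
For a third strategy $s''=(\sigma'',o'',b'')$ we obtain
$$\begin{aligned}u(f(s,s'),s'')-u(s,s'')={}&\big[U_{T(\hat s,b')}(b'')-U_{\hat s}(b'')+H_{\hat s}(b',b'')-H_\sigma(o,b'')\big]\\&+\big[\varphi_{\hat s''}(\Psi(b,b'))-\varphi_{\hat s''}(b)+H_{\sigma''}(o'',b)\big].\end{aligned}$$

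Sum over the six orderings, and collect the terms involving the controller of $s$. These are the first brackets of the two orderings in which $s$ comes first, and the second brackets of the two in which it comes last. The terms $H_\sigma(o,b')$ and $H_\sigma(o,b'')$ each occur once with each sign and cancel. What remains is
$$W_{\hat s}(b',b'')+W_{\hat s}(b'',b').$$
The same applies to $s'$ and $s''$. Hence $\bar g(s,s',s'')\ge6/M$ unless one of the three current nodes is a successful leaf.

Finally, replace $u$ by the integer-valued function $\lfloor2Mu\rfloor$. Rounding changes the symmetrized gain by less than $6$, so it stays positive on all such triples. Every witness therefore contains a successful leaf. ∎

### 4.4 Completeness

For the upper bound we encode a symmetric Nash equilibrium in a cyclic circuit, together with the partial sums needed to check that it is a good reply.

**Theorem 4.5.** *For every fixed $m\ge2$, the problem $\mathrm{GR}_m$ is complete for $\mathcal B$.*

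*Proof.* View a rule of order two as a rule of order $m$ which ignores its other arguments. Its symmetrized gain on an $(m+1)$-tuple is $(m-2)!$ times the sum of the order two symmetrized gains over all choices of three coordinates. So $\mathrm{GR}_2$ reduces to $\mathrm{GR}_m$, and hardness follows from Lemma 4.4.

For membership, let $L$ be a power of two bounding $|u|$. Let $\gamma$ be the largest power of $1/2$ not exceeding $1/(4L(m+1)!)$, and put
$$\theta:=2^{-n-2},\qquad\kappa(a,b):=\frac34-\frac{u(a,b)}{4L}\in\Big[\frac12,1\Big].$$

*The circuit.* We use Lemma 2.6. A **prefix** is a bit string of length at most $n$, and a **box** is an $(m+1)$-tuple of prefixes. There are cells $x[\rho]$ and $y_a[\rho]$ for each prefix $\rho$ and each $a\in C$. There is also a cell $A[\boldsymbol\rho]$ for each box, which ranges over $[-1,1]$ and is stored as $(1+A)/2$. Write $x_a:=x[a]$ and $y_a:=y_a[\emptyset]$. For strings of full length the equations are
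$$x_a=\big(x_a\ominus(y_a\ominus\theta)\big)\oplus(\theta\ominus y_a),\qquad y_a[b]=\kappa(a,b)x_b,$$
$$A[\mathbf a]=\Big(\frac{g(\mathbf a)}{4L}-\gamma\Big)x_{a_0}\cdots x_{a_m}.$$
The right side of the first equation is $x_a+\theta-y_a$ clipped to $[0,1]$. Every other cell is the average of its two **halves**, obtained by appending $0$ or $1$ to its prefix. A box is split in its first incomplete coordinate.

*Checking inequalities.* Let $P$ and $Q$ be computable from the table in polynomial time. Write $P\lesssim Q$ if, whenever $P>Q+2^p\epsilon$, a violation or a witness can be found in polynomial time. Here $p$ is a polynomial in the length of the instance which does not depend on $\epsilon$. Write $P\approx Q$ if $P\lesssim Q\lesssim P$. Such statements can be chained, added, and multiplied by nonnegative quantities of at most exponential size, at the cost of enlarging $p$.

We repeatedly use the following **descent**. Let $E$ be a function on the nodes of a binary tree of polynomial depth. Suppose that at each internal node $E\lesssim$ the average of $E$ over the children, and that $E\lesssim0$ at each leaf, with a common $p$. Then $E\lesssim0$ at the root. To see this, walk down to a leaf, always choosing a child with the larger value of $E$, and check the assumed inequalities along the path.

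*Step 1: $A[\boldsymbol\rho]\approx$ the average over its two halves in any incomplete coordinate $j$.* Let $E(\boldsymbol\rho)$ be the difference of the two sides, with either sign. If $j$ is the first incomplete coordinate, then $E\approx0$ by the equation of the cell. Otherwise the box and both its $j$-halves have the same first incomplete coordinate $i<j$. Their equations show that $E(\boldsymbol\rho)\approx$ the average of $E$ over the two $i$-halves. Descent applies.

*Step 2: $\theta\lesssim y_a\lesssim x[\emptyset]$ and $x_a(y_a-\theta)\lesssim0$.* Following the path from $y_a[\emptyset]$ to $y_a[a]$ and using nonnegativity gives $y_a\gtrsim2^{-n}\kappa(a,a)x_a\ge2\theta x_a$.

Suppose the equation of $x_a$ is not violated. If $y_a<\theta$, then $\min(\theta-y_a,1-x_a)\le\epsilon$, and either alternative gives $\theta\lesssim y_a$. If $y_a>\theta$, then $\min(y_a-\theta,x_a)\le\epsilon$, so $x_a(y_a-\theta)\le\epsilon$. Finally, descent on $y_a[\rho]-x[\rho]$ gives $y_a\lesssim x[\emptyset]$.

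*Step 3: $A[\emptyset,\dots,\emptyset]\lesssim-\gamma\theta^{m+1}$.* Fix $a_1,\dots,a_m$, and put $a':=f(a_1,\dots,a_m)$ and $P:=x_{a_1}\cdots x_{a_m}$. The function
$$A[\rho,a_1,\dots,a_m]-P\big(y_{a_1}[\rho]-y_{a'}[\rho]-\gamma x[\rho]\big)$$
is $\approx0$ when $\rho$ has full length, since $g(\mathbf a)/(4L)=\kappa(a_1,a_0)-\kappa(a',a_0)$. Descent over $\rho$, followed by Step 2, gives
$$A[\emptyset,a_1,\dots,a_m]+\gamma x[\emptyset]P\ \lesssim\ P(y_{a_1}-y_{a'})\ \lesssim\ P(y_{a_1}-\theta)\ \lesssim\ 0.$$
By Step 1, we may now apply descent to
$$A[\emptyset,\rho_1,\dots,\rho_m]+\gamma\, x[\emptyset]\,x[\rho_1]\cdots x[\rho_m],$$
splitting the last $m$ coordinates one at a time. This gives $A[\emptyset,\dots,\emptyset]\lesssim-\gamma x[\emptyset]^{m+1}\lesssim-\gamma\theta^{m+1}$.

*Step 4: $0\lesssim A[\emptyset,\dots,\emptyset]$.* By Step 1, the function $E(\boldsymbol\rho):=-\sum_\pi A[\pi\boldsymbol\rho]$ satisfies the averaging hypothesis of descent. At a leaf,
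$$E(\mathbf a)\approx-\Big(\frac{\bar g(\mathbf a)}{4L}-(m+1)!\,\gamma\Big)x_{a_0}\cdots x_{a_m}.$$
Either $\mathbf a$ is a witness, or $\bar g(\mathbf a)\ge1$ and the right side is nonpositive. So $E\lesssim0$ at the leaves, and hence at the root.

Steps 3 and 4 give $\gamma\theta^{m+1}\lesssim0$. Choose $\epsilon$ so that $2^p\epsilon<\gamma\theta^{m+1}$. The resulting procedure always finds a violation or a witness, so it is an inspector. ∎

**Corollary 4.6.**

1. *The problem $\mathrm{GR}_1$ is equivalent to FCON, and is hard for PLS, PPA, and PPP.*
2. *The problems $\mathrm{GR}_m$ for fixed $m\ge2$ are all equivalent, and EFCON reduces to each of them.*
3. *The problem $\mathrm{GR}_2$ reduces to $\mathrm{GR}_1$ if and only if $\mathcal F=\mathcal E=\mathcal B$. In that case EFCON reduces to FCON.*
4. *If $U^1_2$ proves that $\mathrm{GR}_2$ is total, then $\mathcal F=\mathcal B$. If $V^1_2$ proves it, then $\mathcal E=\mathcal B$.*

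*Proof.* Combine Theorems 2.5, 3.3, and 4.5 with Proposition 2.7. ∎

The reductions giving hardness for PLS, PPA, and PPP relativize. By the known oracle separations [2, 14], each of these classes therefore fails to contain $\mathrm{GR}_1$ relative to some oracle. The same is then true of PPAD, even though Nash's Theorem guarantees a solution. The reason is that the theorem is applied here to a game with exponentially many strategies.

## 5 Conclusion

Measured by their search problems, the good reply lemmas for symmetric bimatrix games have at most two levels of strength. Order one has the strength of iterating a function. Every fixed higher order has the strength of Brouwer's theorem for exponentially large circuits, even when the lemma is weakened to deterministic rules and to witnesses with $m+1$ points. A repair of the argument in [16] that yielded a reduction from order two to order one would also identify the search problems of Frege and extended Frege proofs.

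We have not shown that $\mathcal F\ne\mathcal B$, which would imply $\mathrm P\neq\mathrm{NP}$. Nor do we know whether $\mathcal E=\mathcal B$. By Theorem 4.5 this is a concrete question: can the existence of a three-point witness be established by exponential-time reasoning alone, without a fixed point? It would also be interesting to compare $\mathcal B$ with the class of Goldberg and Papadimitriou [10], and with the proof system that the construction of Fleming, Grosser, Pitassi, and Robere [9] associates with PPAD.
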